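\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof for High Dimensional Semi-verified Mean Estimation\\
with a Majority of Byzantine Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small clean dataset makes it possible to estimate a high dimensional mean even when most other samples are adversarial. Liu et al.\ state a dimension-free error bound for a spectral filter designed for this task. In this paper, we derive their bound from three short lemmas, using no matrix concentration result. One argument covers both additive and strong contamination, with no loss in the constants. The statement needs one correction: we show that it is false when the honest fraction $\alpha$ is extremely small. After a change of normalization in the stopping rule, we prove it for every $\alpha$. For the unchanged algorithm, the same lemmas give the additive bound as stated whenever $\alpha\ge 10^{-6}$. They also give both bounds for every $\alpha$ once the threshold is enlarged by a logarithmic factor, which is necessary.
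\end{abstract}

\section{Introduction}

In distributed learning, a master machine combines gradients reported by many workers, some of which may be Byzantine. When the Byzantine workers form a majority, the master needs trusted data of its own. The aggregation step is then a semi-verified mean estimation problem \citep{csv}.

\citet{liu} approach this problem with a randomized version of the SIFT filter of \citet{sift}. Their method deletes reports until few directions have large variance. It then uses the clean data in those directions and the surviving reports in all others. Their main result (Theorems 1 and 2 there, one for each contamination model) is an error bound that does not grow with the dimension when there are enough workers.

The simplest analysis of such a filter known to us is that of SIFT. It tracks a nonlinear invariant, called saturation, and must be combined with a sampling result, proved by the barrier method, that finds a well behaved subset of the honest samples. Liu et al.\ follow this plan. They add Chernoff bounds for every round and, under strong contamination, the matrix Bernstein inequality.

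In this paper, we simplify both parts. Firstly, a determinant supermartingale produces the well behaved subset in a few lines, for both models. Secondly, we measure variance relative to the initial number of samples rather than the current number. The good samples then carry at most a fixed share of the score in every round, so no saturation invariant is needed.

The second change also repairs the theorem. With the original stopping rule and a very small honest fraction, an attacker can make the filter discard almost all honest samples. Hence the statement in \citet{liu} cannot be proved verbatim for every $\alpha$. Theorem~\ref{thm:main} proves the full bound with the corrected rule. Theorems~\ref{thm:orig} and~\ref{thm:counter} show what is true and what is false for the original one.

\section{Preliminaries}

\subsection{Problem Statement of Byzantine Robust Distributed Learning}

The goal is to find the minimizer $w^*$ of $F(w)=\E f(w,Z)$ over $\R^d$. At the current point $w_t$, each worker $i\in[m]$ computes the average $X_i$ of $n$ independent sample gradients, and the master computes the average $X_0$ of $N_A$ further ones. The master receives reports $Y_1,\dots,Y_m$, forms an estimate $\hat\mu$ of $\nabla F(w_t)$, and sets $w_{t+1}=w_t-\eta\hat\mu$.

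\subsection{Problem Statement of Semi-verified Mean Estimation}

A single aggregation step is the following problem.

\begin{definition}[Semi-verified mean estimation]
The vectors $X_1,\dots,X_m\in\R^d$ are i.i.d.\ with mean $\mu^*$. An attacker sees them and produces $Y_1,\dots,Y_m$, keeping $Y_i=X_i$ on a set of at least $\alpha m$ \emph{honest} indices. The vector $X_0$ has mean $\mu^*$ and is independent of these samples and of the attack. We must estimate $\mu^*$ from $X_0,Y_1,\dots,Y_m$.
\end{definition}

\begin{definition}[Contamination models]
The contamination is \emph{additive} if the honest set is independent of $X_1,\dots,X_m$, and \emph{strong} if it may depend on them.
\end{definition}

\section{Semi-verified Mean Estimation}

For $S\subseteq[m]$, let
\[
\mu(S)=\frac1{|S|}\sum_{i\in S}Y_i,\qquad
V(S)=\frac1{|S|}\sum_{i\in S}(Y_i-\mu(S))(Y_i-\mu(S))^\top,
\]
both taken to be zero if $S$ is empty. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $V(S)$, with orthonormal eigenvectors $u_1,\dots,u_d$. Let $P$ be the orthogonal projection onto the span of $u_1,\dots,u_p$.

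\begin{algo}\label{alg}
The parameters are an integer $p\le d$, a threshold $\lambda_c>0$ and a radius $R\le\infty$.
\begin{enumerate}
\item[(1)] \emph{Prefiltering.} Set $S=\{i:\|Y_i\|\le R\}$.
\item[(2)] \emph{Iterative filtering.} While $|S|\lambda_p\ge m\lambda_c$, compute the scores
\[
\tau_i=\sum_{j=1}^p\lambda_j^{-1}\langle u_j,Y_i-\mu(S)\rangle^2,\qquad i\in S,
\]
and delete each $i\in S$ independently with probability $\pi_i=\tau_i/\max_{l\in S}\tau_l$.
\item[(3)] \emph{Estimation.} With the final $S$ and $P$, return $\hat\mu=PX_0+(I-P)\mu(S)$.
\end{enumerate}
\end{algo}

Every round deletes a sample, so there are at most $m$ rounds. With $R=m^{1/3}$, this is Algorithm~2 of \citet{liu} except that their loop runs while $\lambda_p\ge\lambda_c$. We call that the \emph{original rule}. Our change amounts to dividing by $m$ instead of $|S|$ in $V(S)$, which alters neither $P$ nor the deletion probabilities.

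\section{Theoretical Analysis}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. All proofs are in the appendix.

\begin{assumption}\label{ass:var}
$\Cov[X_1]\preceq vI$ with $v=\sigma^2/n>0$, and $\Cov[X_0]\preceq(\sigma^2/N_A)I$.
\end{assumption}

Under this assumption, Theorems 1 and 2 of \citet{liu} assert that
\begin{equation}\label{eq:target}
\E\|\hat\mu-\mu^*\|^2\le\frac{3\sigma^2p}{N_A}+\frac{15\lambda_c}{2\alpha}+\delta_m,
\end{equation}
where $\delta_m$ vanishes faster than every power of $1/m$, provided that $p>8/\alpha$ and
\begin{equation}\label{eq:theirs}
\lambda_c>32v\Big(1+\frac{2d}{\alpha m}\Big)\ \ \text{(additive)},\qquad
\lambda_c>\frac{8v}{\alpha}\bigg(1+\sqrt{\frac{16d\ln^2m}{3\alpha m}}\bigg)^2\ \ \text{(strong)}.
\end{equation}

\subsection{Upper Bound}

Put $\kappa=1$ under additive contamination and $\kappa=1/\alpha$ under strong contamination, and let
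\[
\lambda_*=8\kappa v\Big(1+\frac{8d}{\alpha m}\Big).
\]

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]$ and let Assumption~\ref{ass:var} hold. Suppose that $p\ge8/\alpha$, $\lambda_c\ge\lambda_*$ and $\alpha R^2\ge64\,\E\|X_1\|^2$. Under either model, with probability at least $1-e^{-\alpha m/64}$, Algorithm~\ref{alg} ends with
\begin{equation}\label{eq:residual}
\|(I-P)(\mu(S)-\mu^*)\|^2\le\frac{15\lambda_c}{2\alpha}.
\end{equation}
Moreover,
\begin{equation}\label{eq:mse}
\E\|\hat\mu-\mu^*\|^2\le\frac{\sigma^2p}{N_A}+\frac{15\lambda_c}{2\alpha}+2R^2e^{-\alpha m/64}.
\end{equation}
\end{theorem}

This gives \eqref{eq:target} under the original hypotheses. For $m\ge4$, each condition in \eqref{eq:theirs} implies $\lambda_c\ge\lambda_*$, because $\frac{16}{3}\ln^24>8$. For a given clean distribution, $R=m^{1/3}$ satisfies the radius condition for all large $m$, and then $\delta_m=2m^{2/3}e^{-\alpha m/64}$. For the finitely many other $m$, the decomposition \eqref{eq:split} below gives $\delta_m=(m^{1/3}+\|\mu^*\|)^2$.

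When $m\gtrsim d/\alpha$, the choices $p=\lceil8/\alpha\rceil$ and $\lambda_c=\lambda_*$ make the first two terms of \eqref{eq:mse} of order
\[
\frac{\sigma^2}{\alpha}\Big(\frac1{N_A}+\frac{\kappa}{n}\Big).
\]

\begin{remark}
With $R=m^{1/3}$, the remainder $\delta_m$ has to depend on the clean distribution, since the prefilter deletes the honest samples if $\mu^*$ is far enough from the origin. If $d$ and $\|\mu^*\|$ grow polynomially with $m$, a larger polynomial $R$ keeps the remainder in \eqref{eq:mse} exponentially small.
\end{remark}

\subsection{The Original Stopping Rule}

The lemmas behind Theorem~\ref{thm:main} also apply to the unchanged algorithm.

\begin{theorem}\label{thm:orig}
Run Algorithm~\ref{alg} with the original rule.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} remains true if the condition $\lambda_c\ge\lambda_*$ is replaced by $\lambda_c\ge2\ln(8/\alpha)\,\lambda_*$.
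\item[(b)] Under additive contamination, let $\alpha\ge10^{-6}$, $p\ge8/\alpha$, $\lambda_c\ge32v$ and $R=m^{1/3}$. Then \eqref{eq:target} holds for every fixed clean distribution satisfying Assumption~\ref{ass:var}.
\end{enumerate}
\end{theorem}

The next result shows that the logarithm in (a) cannot be avoided.

\begin{theorem}\label{thm:counter}
Let $n=\sigma=1$, $K=\lfloor\log_2(1/\alpha)\rfloor\ge3$ and $p\ge8/\alpha$. Suppose that $\lambda_c<K/4$ under additive contamination, or $\lambda_c<K/(8\alpha)$ under strong contamination. For every large $h$, there are a fixed distribution satisfying Assumption~\ref{ass:var} and an attacker such that, with the original rule and $R=m^{1/3}$,
\[
\liminf_{m\to\infty}\E\|\hat\mu-\mu^*\|^2\ge h^2.
\]
\end{theorem}

For example, take $\alpha=2^{-133}$, with $\lambda_c=33$ or $\lambda_c=9/\alpha$ respectively. Then \eqref{eq:theirs} holds for large $m$, but \eqref{eq:target} fails for large $h$.

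\section{Application in Distributed Learning under Byzantine Attack}

We now use Algorithm~\ref{alg} as the aggregator.

\begin{assumption}\label{ass:opt}
(a) For all $w$, all unit vectors $u$ and all $|\lambda|\le1/\sigma$, we have $\E e^{\lambda\langle u,\nabla f(w,Z)-\nabla F(w)\rangle}\le e^{\sigma^2\lambda^2/2}$. (b) $F$ is $\nu$-strongly convex and $L$-smooth. (c) Every iteration uses fresh samples.
\end{assumption}

Parts (a) and (b) are those of \citet{liu}. Part (c) is not stated there, but the proof of their Theorem~4 applies a bound for fixed $w$ at the random points $w_t$, and (c) justifies that step. We make no claim about reused samples.

\begin{theorem}\label{thm:gd}
Let Assumption~\ref{ass:opt} hold and let $\delta\in(0,1)$. Suppose that $p\ge8/\alpha$, $\lambda_c\ge\lambda_*$, $R=\infty$, $0<\eta\le1/L$ and $N_A\ge2\ln(pT/\delta)$. Under either model, with probability at least $1-\delta-Te^{-\alpha m/64}$,
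\[
\|w_T-w^*\|\le\Big(1-\frac{\eta\nu}{2}\Big)^T\|w_0-w^*\|+\frac{2\Delta}{\nu},
\qquad
\Delta^2=\frac{6p\sigma^2}{N_A}\ln\frac{pT}{\delta}+\frac{15\lambda_c}{2\alpha}.
\]
\end{theorem}

\section{Conclusion}

The dimension-free upper bound for semi-verified mean estimation follows from two scalar supermartingales and a short computation with the scores. Normalizing by the initial sample size keeps the analysis linear and makes the bound valid for every honest fraction. With the original normalization, the threshold must grow by a factor of order $\ln(1/\alpha)$.

\appendix
\section{Appendix}

We begin with the origins of the ideas used here and a comparison with earlier proofs. The proof of the main theorem is contained entirely in Section~\ref{sec:proof}. The later sections treat the other three theorems.

\subsection{Related Work}

\paragraph{Filtering with a majority of outliers.}
The whitened scores and the reduction to $O(1/\alpha)$ directions are due to \citet{sift}. The randomized form studied here, and its combination with $X_0$, are due to \citet{liu}. Charging the loss of good samples linearly to the total loss is an idea from the outlier removal procedures of \citet{csv} and \citet{scv}. Martingale analyses of randomized filters appear in \citet{pbr} and \citet{book}.

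\paragraph{Subsets with bounded covariance.}
Lemma~\ref{lem:det} is a variant of Proposition~B.1 of \citet{csv}. We keep their plan of accepting samples one at a time below a moving barrier, which comes from \citet{bss}. The difference is the potential: we use a determinant and control it only in expectation. Determinant potentials are familiar from online row sampling \citep{cmp}, and \citet[Section 7]{rr} give another alternative to the argument of Batson et al.\ for sparsification. Related subset bounds follow from empirical process methods, with a logarithmic loss in \citet{dkp} and without it in \citet{ort}.

\subsection{Comparison with Earlier Proofs}

Write $G_t\subseteq S_t$ for the good samples and all samples left after $t$ rounds. In this notation, the SIFT analysis maintains $|G_t|/\sqrt{|S_t|}\ge|G_0|/\sqrt m$, raises its threshold like $\sqrt{m/|S_t|}$, and compares $\mu(G_t)$ with both $\mu(S_t)$ and $\mu^*$. The sampling result is a separate input.

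Liu et al.\ keep this invariant but hold the threshold constant. When bounding the average good score, they apply the second moment bound of $G_0$ to $G_t$, which omits a factor $|G_0|/|G_t|$. Theorem~\ref{thm:counter} exploits this omission.

We work with unnormalized sums, whose upper bounds pass to subsets unchanged. The invariant and the intermediate means $\mu(G_t)$ then disappear. Lemma~\ref{lem:det} replaces both the imported sampling result and matrix Bernstein. Lemma~\ref{lem:loss} replaces the Chernoff bounds and the union bound over rounds.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The first lemma finds the good samples.

\begin{lemma}\label{lem:det}
Let $z_1,\dots,z_N\in\R^d$ be independent with $\E z_iz_i^\top\preceq vI$. For any $x>1$ and $s>0$, there is a set $D\subseteq[N]$, determined by these vectors, such that
\[
\sum_{i\notin D}z_iz_i^\top\preceq xvN\Big(1+\frac ds\Big)I
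\qquad\text{and}\qquad \E x^{|D|}\le e^s.
\]
\end{lemma}

\begin{proof}
Start with $A_0=aI$, where $a=xvNd/s$. At step $i$, put $C=A_{i-1}+xvI$ and $q=z_i^\top C^{-1}z_i$. If $q\le1-1/x$, set $A_i=C-z_iz_i^\top$. This matrix is positive definite since $q<1$, and its determinant is $(1-q)\det C$. Otherwise put $i$ in $D$ and set $A_i=C$.

Let $W_i=x^{|D\cap[i]|}/\det A_i$. We have $1/(1-q)\le1+xq$ in the first case and $x\le1+xq$ in the second. Hence
\[
\frac{W_i}{W_{i-1}}\le\frac{1+xq}{\det(I+xvA_{i-1}^{-1})}\le\frac{1+xq}{1+xv\tr A_{i-1}^{-1}}.
\]
Given the past, the mean of $q$ is at most $v\tr C^{-1}\le v\tr A_{i-1}^{-1}$. Thus $\E W_N\le W_0=a^{-d}$. Finally,
\[
0\prec A_N=(a+xvN)I-\sum_{i\notin D}z_iz_i^\top.
\]
This is the matrix bound. It also gives $\det A_N\le(a+xvN)^d$, so $\E x^{|D|}\le(1+s/d)^d\le e^s$.
\end{proof}

The second lemma shows that good samples have small scores and keep the mean accurate.

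\begin{lemma}\label{lem:geom}
Let $H\subseteq S$ satisfy $\sum_{i\in H}(Y_i-\mu^*)(Y_i-\mu^*)^\top\preceq BI$, and put $\theta=|S|\lambda_p$. Then
\begin{align}
\sum_{i\in H}\tau_i&\le\Big(\frac1p+\frac B\theta\Big)\sum_{i\in S}\tau_i\qquad\text{if }\theta>0,\label{eq:share}\\
\sqrt{|H|}\,\|(I-P)(\mu(S)-\mu^*)\|&\le\sqrt B+\sqrt\theta.\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
Let $M$ have rows $\lambda_j^{-1/2}u_j^\top$ for $j\le p$. Then $\tau_i=\|M(Y_i-\mu(S))\|^2$, $MV(S)M^\top=I_p$ and $\|M\|^2=1/\lambda_p$. These facts survive left multiplication by an orthogonal matrix, so we may assume that every row except the first is orthogonal to $\mu(S)-\mu^*$.

Each row contributes exactly $|S|$ to $\sum_S\tau_i$. To $\sum_H\tau_i$, the first row contributes at most $|S|$, and each other row $a$ contributes $\sum_H\langle a,Y_i-\mu^*\rangle^2\le B/\lambda_p$. Dividing by $p|S|$ gives \eqref{eq:share}.

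For a unit vector $u$ with $Pu=0$, write
\[
\langle u,\mu(S)-\mu^*\rangle=\langle u,Y_i-\mu^*\rangle-\langle u,Y_i-\mu(S)\rangle.
\]
As vectors indexed by $i\in H$, the two terms on the right have norms at most $\sqrt B$ and $\sqrt\theta$. The triangle inequality gives \eqref{eq:mean}.
\end{proof}

The third lemma turns small scores into few deletions.

\begin{lemma}\label{lem:loss}
Fix the reports, a set $G\subseteq[m]$ and numbers $r_1\ge\dots\ge r_m\ge0$. Suppose that $\sum_{G\cap S}\tau_i\le r_{|S|}\sum_S\tau_i$ in every round. Let $J$ be the number of elements of $G$ deleted by the loop. Then for every $x>1$,
\[
\E x^J\le\exp\Big((x-1)\sum_{j=1}^mr_j\Big).
\]
\end{lemma}

\begin{proof}
Let $y_j=1+(x-1)r_j$ and $W=x^{J'}y_1\cdots y_{|S|}$, where $J'$ counts the deletions from $G$ so far. Consider a round starting from $S$, and put $y=y_{|S|}$. Deleting $i$ multiplies $W$ by at most $c_i$, where $c_i=x/y$ for $i\in G$ and $c_i=1/y$ otherwise. The expected factor for the round is therefore at most
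\[
\prod_{i\in S}\big(1+\pi_i(c_i-1)\big)
\le\exp\bigg(\frac{x-1}{y}\Big(\sum_{G\cap S}\pi_i-r_{|S|}\sum_S\pi_i\Big)\bigg)\le1.
\]
Initially $W\le y_1\cdots y_m$, and at the end $W\ge x^J$. The claim follows from $y_j\le e^{(x-1)r_j}$.
\end{proof}

We now combine the lemmas. Put $k=\lceil\alpha m\rceil$ and $B=\lambda_*k/4$.

\paragraph{Choice of the good set.}
Apply Lemma~\ref{lem:det} to the vectors $X_i-\mu^*$, with $x=2$ and $s=k/8$. Under additive contamination, condition on the honest set and use $N=k$ honest indices. Under strong contamination, use all $N=m$ indices. In both cases $N\le\kappa k$, so $2vN(1+8d/k)\le B$.

Let $D'=\{i\in[m]:\|X_i\|>R\}$. By Markov's inequality each index lies in $D'$ with probability at most $\alpha/64$, so independence gives $\E2^{|D'|}\le e^{k/64}$. Let $G$ consist of the honest indices among the $N$ used above that lie outside $D\cup D'$. Then $G$ passes the prefilter, $|G|\ge k-|D|-|D'|$, and $H=G\cap S$ satisfies the hypothesis of Lemma~\ref{lem:geom} at all times.

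\paragraph{Bound of the number of lost samples.}
While the loop runs, $\theta\ge m\lambda_c$. By \eqref{eq:share}, Lemma~\ref{lem:loss} applies, conditionally on the data, with every $r_j$ equal to $1/p+B/(m\lambda_c)$. These numbers satisfy
\begin{equation}\label{eq:budget}
\sum_{j=1}^mr_j\le\frac k8+\frac k4=\frac{3k}8.
\end{equation}
Take $x=\sqrt2$ in that lemma and then average over the data. By Cauchy--Schwarz,
\[
\E\,2^{(|D|+|D'|+J)/2}\le e^{3(\sqrt2-1)k/8}\big(\E2^{|D|}\,\E2^{|D'|}\big)^{1/2}\le e^{0.226k}.
\]
Since $0.35\ln2>0.242$, Markov's inequality gives
\[
\Pr\big(|D|+|D'|+J>0.7k\big)\le e^{-0.016k}\le e^{-\alpha m/64}.
\]

\paragraph{Bound of the error.}
Outside this event, the final set has $|G\cap S|\ge0.3k$. The stopping rule gives $\theta<m\lambda_c$, and $B\le m\lambda_c/4$. By \eqref{eq:mean},
\[
\|(I-P)(\mu(S)-\mu^*)\|^2\le\frac{(3/2)^2m\lambda_c}{0.3k}\le\frac{15\lambda_c}{2\alpha},
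\]
which is \eqref{eq:residual}. The left side is always at most $(R+\|\mu^*\|)^2$, and this is at most $2R^2$ because $\|\mu^*\|\le R/8$. Finally, $P$ has rank $p$ and is independent of $X_0$, so orthogonality gives
\begin{equation}\label{eq:split}
\E\|\hat\mu-\mu^*\|^2\le\frac{\sigma^2p}{N_A}+\E\|(I-P)(\mu(S)-\mu^*)\|^2.
\end{equation}
This proves \eqref{eq:mse}. \qed

\subsection{Proof of Theorem~\ref{thm:orig}}

With the original rule we still have $\theta<m\lambda_c$ at the end, but during the loop we only know that $\theta\ge|S|\lambda_c$. For any $b$ with $B/\lambda_c\le b\le m$, Lemma~\ref{lem:loss} thus applies with $r_j=1/p+\min(1,b/j)$. Comparison with an integral gives
\begin{equation}\label{eq:harmonic}
\sum_{j=1}^mr_j\le\frac k8+b\ln\frac{em}{b}.
\end{equation}

\paragraph{Proof of (a).}
Let $\Gamma=2\ln(8/\alpha)$ and $b=k/(4\Gamma)$. Since $e\ln t\le t$, we have $em/b\le4e\Gamma/\alpha\le64/\alpha^2=e^\Gamma$. Hence \eqref{eq:harmonic} implies \eqref{eq:budget}, and the rest of the proof is unchanged.

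\paragraph{Proof of (b).}
Use $x=1.001$ in Lemmas~\ref{lem:det} and~\ref{lem:loss}, with $s=\sqrt k$. For large $m$ we may take $B=1.002vk\le m\lambda_c/4$ and $b=k/31.9$. Since $m/k\le10^6$, the right side of \eqref{eq:harmonic} is at most $0.698k$. Thus
\[
\E x^J\le e^{0.000698k},\qquad \E x^{|D|}\le e^{\sqrt k},\qquad
\E2^{|D'|}\le\exp\big(m^{1/3}\,\E\|X_1\|^2\big).
\]
As $0.699\ln1.001>0.000698$, each of the events $J>0.699k$, $|D|>k/2000$ and $|D'|>k/2000$ has probability $e^{-\Omega(k)}$. Outside them $|G\cap S|\ge0.3k$. The last step of Section~\ref{sec:proof} now gives \eqref{eq:target} with $\delta_m=2m^{2/3}e^{-\Omega(k)}$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}

The attacker sacrifices about half of its remaining samples in each round, and each round costs the filter one of $K$ equal groups of honest samples.

\paragraph{Construction.}
Let $\gamma=1$ under additive contamination and $\gamma=2\alpha$ under strong contamination, so that $\lambda_c<K/(4\gamma)$. Let $h^2\ge K/\gamma$ and $a^2=K(p-1)/\gamma$. Take $d=1+p+K(p-1)$, and split the standard basis into a vector $e_0$, a set $E_0$ of size $p$, and sets $E_1,\dots,E_K$ of size $p-1$. With all choices of signs, define
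\[
C_0=\{\pm\sqrt{\lambda_c}\,e:e\in E_0\},\qquad
C_j=\{\pm he_0\pm ae:e\in E_j\}\quad(1\le j\le K).
\]
With probability $\gamma$, a clean sample is uniform on the points of $C_1\cup\dots\cup C_K$ whose $e_0$ coordinate is $+h$. Otherwise it equals $he_0$. Its mean is $\mu^*=he_0$, and its covariance is diagonal with entries $0$ or $1$.

The attacker keeps $\lceil\alpha m\rceil$ samples. They are chosen at random in the additive model. In the strong model they are the first samples different from $he_0$, of which there are enough with probability tending to one.

Define the \emph{mass} of a point as its multiplicity in $S$ divided by $m$. All limits below are in probability as $m\to\infty$. The attacker places the other samples so that $C_j$ has limiting mass $2^{-j}$ for $j\ge1$, and $C_0$ has limiting mass $2^{-K}$, spread uniformly within each set. This is possible because the limiting honest mass at a point of $C_j$, $j\ge1$, is at most
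\[
\frac{\alpha}{2K(p-1)}<\frac{2^{-j}}{4(p-1)}.
\]
For large $m$, the prefilter deletes nothing.

\paragraph{Evolution of the filter.}
We claim that after $j-1$ rounds, for $1\le j\le K+1$, the limiting masses are uniform within each set and equal
\[
0\ \text{ on }C_1,\dots,C_{j-1},\qquad c_j2^{-l}\ \text{ on }C_l\ (l\ge j),\qquad 2^{-K}\ \text{ on }C_0,
\]
where $1\ge c_j\ge(1-1/p)^{j-1}\ge1/2$. This holds for $j=1$. Assume it for some $j\le K$, and let $f$ and $g$ be the limiting fractions of $S$ in $C_j$ and in $C_j\cup\dots\cup C_K$. The total limiting mass is at most $2^{1-j}$, so $g\ge f\ge1/4$.

The limiting mean is zero and the limiting covariance is diagonal. Its entries are $gh^2\ge fK/\gamma$ on $e_0$ and $fK/\gamma>\lambda_c$ on $E_j$. They are at most $fK/(2\gamma)$ on the other sets $E_l$ with $l\ge1$, and at most $\lambda_c/p$ on $E_0$. Thus the loop continues, and the top $p$ directions are $e_0$ and $E_j$, with a strict spectral gap.

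By this gap, the scores at the finitely many points converge. Their limits are $1/g+(p-1)/f\ge p/g$ on $C_j$, zero on $C_0$, and $1/g$ elsewhere. So the deletion probabilities tend to one on $C_j$, to zero on $C_0$, and to a common value at most $1/p$ elsewhere. The law of large numbers proves the claim for $j+1$.

After $K$ rounds, the limiting covariance is $\lambda_c/p$ on $E_0$ and zero elsewhere. The loop therefore stops with probability tending to one, with $\mu(S)\to0$ and $Pe_0\to0$. Hence $\langle e_0,\hat\mu-\mu^*\rangle\to-h$, and Fatou's lemma completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}

Condition on the past of iteration $t$, and put $\mu^*=\nabla F(w_t)$. Expanding Assumption~\ref{ass:opt}(a) at $\lambda=0$ gives Assumption~\ref{ass:var}. So \eqref{eq:residual} fails with probability at most $e^{-\alpha m/64}$.

Let $\ell=\ln(pT/\delta)\ge\ln8$. For a unit vector $u$ independent of $X_0$ and $|\lambda|\le N_A/\sigma$, we have $\E e^{\lambda\langle u,X_0-\mu^*\rangle}\le e^{\sigma^2\lambda^2/(2N_A)}$. The choices $\lambda=\pm\sqrt{2N_A\ell}/\sigma$ are allowed, and give
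\[
\Pr\big(\langle u,X_0-\mu^*\rangle^2>6\sigma^2\ell/N_A\big)\le2e^{(1-\sqrt{12})\ell}\le e^{-\ell}.
\]
Apply this to the final $u_1,\dots,u_p$ and take a union bound over iterations. With the stated probability, $\|\hat\mu-\nabla F(w_t)\|\le\Delta$ for every $t<T$.

Strong convexity and smoothness give
\[
\langle\nabla F(w),w-w^*\rangle\ge F(w)-F(w^*)+\tfrac\nu2\|w-w^*\|^2,\qquad
\|\nabla F(w)\|^2\le2L\big(F(w)-F(w^*)\big).
\]
Since $\eta\le1/L$, expanding the square yields $\|w-\eta\nabla F(w)-w^*\|^2\le(1-\eta\nu)\|w-w^*\|^2$. Therefore
\[
\|w_{t+1}-w^*\|\le(1-\eta\nu/2)\|w_t-w^*\|+\eta\Delta,
\]
and summing the geometric series proves the theorem. \qed

\end{document}
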